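# The Number of Noisy Observations at Which Nonlinear Functionals Begin to Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian vector in $\mathbb R^d$ is approximated from $n$ nonadaptive, possibly nonlinear, functionals of $L^2$-norm at most one, observed with independent Gaussian noise of variance $\sigma^2$. Let $\sigma\to\infty$, with $n/d$ bounded and bounded away from $1$. The squared error of the best linear functionals then exceeds Shannon's bound by about $\Delta=n|1-n/d|/(2\sigma^4)$. Assuming $\Delta\to\infty$, we show that nonlinear functionals begin to recover a positive fraction of this gap when $n$ has order $\sigma^4\log\sigma$. We find that fraction outside a bounded window of values of $\Delta/\log\sigma$. For $d>n$ and information obeying a pointwise bound there is no window: the gain is $(\Delta-4\sqrt{\Delta\log\sigma})_++o(\Delta)$.

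## 1. INTRODUCTION

We study the following problem. Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. An unknown $f\in\mathbb R^d$ is observed through *information* $N=[L_1,\dots,L_n]$, where the $L_j$ are Borel functionals satisfying
$$\int L_j(f)^2\,\mu(df)\le1,\qquad 1\le j\le n. \tag{1.1}$$
The data are $N(f)+\sigma Z$, with $Z$ standard Gaussian and independent of $f$. The error of $N$ is given by
$$r(N)^2=\inf_\phi\ \mathbb E\,|f-\phi(N(f)+\sigma Z)|^2 .$$

For linear functionals, (1.1) defines the ball over which Plaskota [16] solved the optimal design problem; see also Pilc [15]. In the present case the solution gives the minimal squared error
$$r_{\rm lin}^2=d-\frac{k}{1+k/\min(n,d)},\qquad k=\frac n{\sigma^2}.$$
We ask what is lost by requiring linearity. Let $\mathcal N$ be the class of all $N$ satisfying (1.1). Let $\mathcal N_b$ be the subclass for which, in addition, $\sum_jL_j(f)^2\le n$ for every $f$. This is the maximal power constraint of information theory. We want to find the *gains*
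$$g=r_{\rm lin}^2-\inf_{\mathcal N}r(N)^2,\qquad g_b=r_{\rm lin}^2-\inf_{\mathcal N_b}r(N)^2 .$$

Shannon's bound [17] states that $r(N)^2\ge d(1+\sigma^{-2})^{-n/d}$. For $n=d$ it is attained by linear information [5]. For $n\ne d$ and large $\sigma$, it lies below $r_{\rm lin}^2$ by about
$$\Delta=\frac{n\,|1-n/d|}{2\sigma^4}.$$
The coding theorems give the limit of $g/n$ as $n\to\infty$ with $\sigma$ and $n/d$ fixed. They do not say how many observations are needed before nonlinearity pays.

Optimal nonlinear maps in finite dimensions are unknown in general; see Akyol *et al.* [1] for optimality conditions and numerical designs, and Ziv and Zakai [18] for lower bounds. Kostina and Verdú [8] found the second order behavior for fixed noise and a probabilistic error criterion. For large $\sigma$ their channel dispersion term has order $\sqrt n/\sigma$, which exceeds $\Delta$ until $n$ has order $\sigma^6$. In information-based complexity, nonlinear information has been studied without noise [7] and with deterministic noise [9].

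We prove that, in the regime described in the abstract, the transition occurs at $n\asymp\sigma^4\log\sigma$. Above it, a gain comes from choosing one of many linear information operators according to $f$. The harder part is the converse. For $n=O(\sigma^4\log\sigma)$, we show that *all* information that competes with linear information is approximately of this form.

Section 2 contains three lemmas. In Section 3 we state the main result and prove the upper bounds on the gain. In Section 4 we construct information that attains the stated gains.

## 2. AUXILIARY LEMMAS

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\gamma_c$ for the centered Gaussian law with covariance $cI$.

We use four standard facts. Let $\ell=\log(dP/dQ)$ and $D=\mathbb E_P\ell$. If $\psi\ge0$ and $\mathbb E_Q\psi\le1$, then
$$P(\log\psi\ge\ell+T)\le e^{-T}. \tag{2.1}$$
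In particular $\mathbb E_P\ell_-\le1$ and $\mathbb E_P|\ell|\le D+2$. Next,
$$Q(E)\le e^{-T}\quad\Longrightarrow\quad P(E)\le (D+1)/T. \tag{2.2}$$
For a standard Gaussian vector $G$, the Cauchy–Schwarz inequality gives
$$\mathbb P(a+G\in E)\ge e^{-|a-a'|^2}\,\mathbb P(a'+G\in E)^2. \tag{2.3}$$
Finally, for symmetric $M$ and except with probability $2e^{-T}$,
$$|\langle MG,G\rangle-\operatorname{tr}M|\le C(|M|\sqrt T+\|M\|T). \tag{2.4}$$

In this section $Y=U+Z$, where $\mathbb E|U|^2<\infty$ and $Z$ is standard Gaussian and independent of $U$. The law of $Y$ is $P_Y$.

The first lemma is a sphere-packing bound for Gaussian mixtures. The idea of combining convexity with a rescaled drift appears in Chen [2].

**LEMMA 2.1.** *Let $\omega\ge1$, $t,s\ge3\omega$ and $1\le c\le1+1/s$. Suppose that a set $\mathcal D$ satisfies $\gamma_c(\mathcal D)\le e^{-t^2/2}$ and $\mathbb P(Y\notin\mathcal D)\le e^{-s^2/2}$. Then, except with probability $5e^{-\omega^2/2}$,*
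$$2\log\frac{dP_Y}{d\gamma_c}(Y)\ge(t+s-5\omega)^2 .$$

*Proof.* Divide $Y$ and $\mathcal D$ by $\sqrt c$. The law of $Y$ becomes $e^F\gamma_1$, where $F(y)+(c-1)|y|^2/2$ is convex. Föllmer's construction (see [10]) gives a Brownian motion $\mathcal B$ and an adapted drift $u$ with the following property. If
$$M=\int_0^1\langle u,d\mathcal B\rangle,\qquad b^2=\int_0^1|u|^2,\qquad Y_z=\mathcal B_1+z\int_0^1u,$$
then $Y_1$ has law $e^F\gamma_1$ and $F(Y_1)=M+b^2/2$. Fix $z$ and $\psi\ge0$ with $\int\psi\,d\gamma_1\le1$. Girsanov's theorem, with localization, and Markov's inequality give
$$\log\psi(Y_z)<zM+z^2b^2/2+\omega^2/2 \tag{2.5}$$
except with probability $e^{-\omega^2/2}$.

Put $b_0=t+s-3\omega$, $\lambda=(t-\omega)/b_0$ and $\varepsilon=\omega/b_0$. Assume (2.5) for the five pairs
$$(\psi,z)=(1,\pm\varepsilon),\quad(e^F,1+\varepsilon),\quad(e^{t^2/2}1_{\mathcal D},\lambda),\quad(e^{F+s^2/2}1_{\mathcal D^c},\lambda).$$
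The first two give $|M|<\varepsilon b^2/2+\omega b_0/2$.

Suppose that $b\le b_0$. Then $Y_\lambda\in\mathcal D$ would imply $t^2<(\lambda b_0+\omega)^2=t^2$, so $Y_\lambda\notin\mathcal D$. The function
$$\varphi(z)=F(Y_z)-zM-(z-\tfrac12)b^2+\tfrac12(c-1)(z-1)^2b^2$$
is convex and vanishes at $1$. The third and fifth pairs give
$$2\varphi(1+\varepsilon)<(c+1)\omega^2,\qquad 2\varphi(\lambda)<c(s-2\omega)^2+\omega^2-s^2 .$$
By convexity, $\varphi(\lambda)\ge-\omega^{-1}(s-2\omega)\varphi(1+\varepsilon)$. Hence $s^2<c(s-\omega)^2$, which contradicts $c\le1+1/s$.

Thus $b>b_0$, and $2F(Y_1)>b_0^2-2\omega b_0\ge(b_0-2\omega)^2$. ∎

**LEMMA 2.2.** *Let $J$ take finitely many values, with $Z$ independent of $(U,J)$, and write $\mathbb P(J=j)=e^{-t_j^2/2}$. Let $s\ge6\omega\ge6$. Let the sets $\mathcal D_j$ be disjoint, and let the numbers $c_j\in[1,1+1/s]$ take at most $K$ values. Call $j$ reliable if $\mathbb P(Y\notin\mathcal D_j\mid J=j)\le e^{-s^2/2}$. Then, except with probability $(2K+5)e^{-\omega^2/2}$,*
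$$2\log\frac{dP_Y}{d\gamma_{c_J}}(Y)\ge\begin{cases}2t_J(s-6\omega)+(s-6\omega)^2&\text{if $J$ is reliable and }t_J\ge4\omega,\\-\omega^2&\text{otherwise.}\end{cases}$$

*Proof.* The bound $-\omega^2$ follows by applying (2.1) $K$ times. Since $\sum_j\gamma_{c_j}(\mathcal D_j)\le K$, we have $\gamma_{c_J}(\mathcal D_J)\le e^{(\omega^2-t_J^2)/2}$ except with probability $Ke^{-\omega^2/2}$. Apply Lemma 2.1 conditionally on $J=j$, with $t=t_j-\omega$, and use $P_Y\ge e^{-t_j^2/2}P_{Y|J=j}$. ∎

**LEMMA 2.3.** *Let $\mathbb E|U|^2\le k$ and $\eta=\mathbb E|U|^2-2I(U;Y)$, where $I$ is mutual information. Let $\Pi$ be an orthogonal projection depending on $Y$ and on independent randomness. For $0<h<1/2$ and $T>0$,*
$$\mathbb P\big(|\Pi U|^2>T\sqrt{\operatorname{rank}\Pi}\big)\le2h\sqrt k+\frac{\eta+\sqrt\eta}{hT}.$$

*Proof.* Let $Y_u=\sqrt u\,U+Z$ and $j(u)=\mathbb E|\mathbb E(U|Y_u)|^2$. By [6, 14],
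$$\int_0^1j(u)\,du=\eta,\qquad j'(u)=\mathbb E|\operatorname{Cov}(U|Y_u)|^2 .$$
So some $u\in[1-2h,1-h]$ has $j(u)\le\eta/h$ and $j'(u)\le\eta/h^2$. If $\Pi$ is computed from $Y_u$, the mean of $|\Pi U|^2/\sqrt{\operatorname{rank}\Pi}$ is at most $j(u)+\sqrt{j'(u)}$. The laws of $(U,Y_u)$ and $(U,Y)$ differ by at most $2h\sqrt k$ in total variation. ∎

## 3. MAIN RESULT

All limits are taken along an arbitrary sequence of triples $(n,d,\sigma)$ such that
$$\sigma\to\infty,\qquad\Delta\to\infty,\qquad n/d\ \text{ is bounded and bounded away from }1. \tag{3.1}$$
The ratio $n/d$ may tend to zero.

**THEOREM 3.1.** *Assume* (3.1).

(i) *If $d>n$, then*
$$g\ge g_b=\big(\Delta-4\sqrt{\Delta\log\sigma}\big)_++o(\Delta).$$
*Moreover, $g=g_b+o(\Delta)$ if $\Delta/\log\sigma$ stays outside $(6+4\sqrt2,\ 12+8\sqrt2)$.*

(ii) *If $d<n$, then*
$$g_b\le g\le\big(\sqrt\Delta-2\sqrt{\log\sigma}\big)_+^2+o(\Delta).$$
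*Both gains equal the right side if $\Delta/\log\sigma$ stays outside $(4,16)$.*

For instance, if $d/n\to\infty$, the threshold in $\mathcal N_b$ is $n\sim32\,\sigma^4\log\sigma$.

Before the proof we fix notation. Put
$$\beta=\sigma^{-2},\quad k=n\beta,\quad\kappa=n\beta^2\asymp\Delta,\quad\Lambda=\log k,\quad A=\sqrt\Delta,\quad s=2\sqrt{\log\sigma}.$$
For $N\in\mathcal N$ let
$$X=f,\quad U=U(X)=N(X)/\sigma,\quad Y=U+Z,\quad m=m(Y)=\mathbb E(X|Y),\quad W=X-m .$$
Then $\mathbb E|U|^2\le k$ and $r(N)^2=d-\mathbb E|m|^2$.

Let $P$ be the law of $(X,Y)$, and put $v=(1+\beta)^{-n/d}$. Let $Q$ be the law under which $Y$ and $X-m(Y)$ are independent with laws $\gamma_{1+\beta}$ and $\gamma_v$. Then $\ell=\log(dP/dQ)$ satisfies
$$2\ell(x,y)=\frac{|y|^2}{1+\beta}-|y-U(x)|^2+\frac{|x-m(y)|^2}v-|x|^2. \tag{3.2}$$
Taking expectations, with $D=\mathbb E\ell\ge0$, we get
$$r(N)^2=dv+2vD+\frac{v}{1+\beta}\big(k-\mathbb E|U|^2\big). \tag{3.3}$$
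Expansion in $\beta$ gives $r_{\rm lin}^2-dv=(1+o(1))\Delta$. To bound the gain from above, we therefore bound $D$ from below. The main tool is the following theorem.

**THEOREM 3.2.** *Assume* (3.1) *and $\Delta=O(\log\sigma)$. Let $N\in\mathcal N$ satisfy $r(N)^2\le r_{\rm lin}^2+\Delta$, and put $c_0=10^{-4}$. There are at most $e^{\Lambda^2}$ matrices $B_i$, $i\ge1$, with $\|B_i\|\le1$ and $|B_i|\le\Lambda\sqrt k$, and a label $I=I(X)$ with $\mathbb P(I=0)\to0$, such that on $\{I=i\}$, $i\ge1$,*
$$|U-B_iX|\le k^{1/2-c_0},\qquad\big||B_i|-|U|\big|\le k^{1/2-c_0}.$$

*Proof.* Say that an event holds *w.h.p.* if its probability tends to $1$. Write $a\prec b$ if, for each fixed $\varepsilon>0$, $|a|\le k^\varepsilon b$ w.h.p.

The assumptions give $\Lambda\sim2\log\sigma$ and $D=O(\kappa)=O(\Lambda)$. Both $\mathbb E|U|^2$ and $\mathbb E|m|^2$ equal $k-O(\kappa)$. Since $2I(U;Y)=2I(X;Y)\ge\mathbb E|m|^2$, Lemma 2.3 applies with $\eta=O(\kappa)$; we take $h=k^{-1/2-\varepsilon}$. Together with (2.2) and (2.4), this gives
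$$|\Pi U|^2\prec\sqrt{k\operatorname{rank}\Pi},\qquad|MW|\prec|M| \tag{3.4}$$
for projections $\Pi$ and matrices $M$ depending on $Y$ and on independent randomness. Let $Y'=U+Z'$ be a second observation with independent noise. We proceed in five steps.

*Step 1. Given $Y$, the vector $U$ is nearly affine in $X$.* Let $\tau^2=k^{-0.6}$, $\rho=\sqrt{1-\tau^2}$ and $Y^\pm=\rho Y\pm\tau G$, where $G$ is an independent standard Gaussian vector. The law of $(X,Y^\pm)$ is within $k^{-0.1}$ of $P$ in total variation. Put $\delta^\pm=m(Y^\pm)-m(Y)$. By (3.2),
$$\ell(X,Y^\pm)-\ell(X,Y)=\langle U,Y^\pm-Y\rangle+\frac{|\delta^\pm|^2-2\langle W,\delta^\pm\rangle}{2v}-\frac{\beta(|Y^\pm|^2-|Y|^2)}{2(1+\beta)}. \tag{3.5}$$
The last term has $L^1$-norm $O(\kappa)$, and $\mathbb E|\ell|=O(\Lambda)$. So, except with probability $O(\Lambda k^{-0.1})$, the left side and the last term are $O(k^{0.1})$ and, by (2.2), $|\langle W,\delta^\pm\rangle|\le k^{0.05}|\delta^\pm|$.

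Hence w.h.p. the pair $(X,Y)$ has two properties. First, $|U|^2$ and $|\langle U,Y\rangle|$ are at most $k\Lambda$. Second, the preceding bounds and $|\langle U,G\rangle|\le\Lambda|U|$ hold outside a set of $G$ of probability $k^{-0.08}$. Outside that set, (3.5) gives $|\delta^\pm|=O(\tau\sqrt{k\Lambda})$. Subtracting the two identities (3.5) gives
$$e:=\langle U,G\rangle-\langle W,a\rangle-b=O(k^{0.4}),$$
where $a=(\delta^+-\delta^-)/(2\tau v)$ and $b$ depend only on $(Y,G)$.

Replace $a$ by zero when $|a|>\Lambda\sqrt k$, and $b$ by zero when $|b|>\Lambda^3\sqrt k$. The variable $\mathbb E_G\exp(\langle W,a\rangle^2/(4\Lambda^2k))$ has $Q$-mean at most $\sqrt2$, so it is at most $e^{\Lambda^2}$ w.h.p. It follows that $\mathbb E_Ge^4\prec k^2$, and that the truncations enlarge the exceptional set of $G$ by at most $e^{-\Lambda^2}$. Thus $\mathbb E_Ge^2\prec k^{0.96}$.

Set $B^{(1)}(Y)=\mathbb E_G(Ga^T)$ and $h(Y)=\mathbb E_G(bG)$. By Bessel's inequality, $|B^{(1)}|\le\Lambda\sqrt k$, and w.h.p. $X$ belongs to
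$$S_Y=\{x:\ |U(x)-B^{(1)}(Y)(x-m(Y))-h(Y)|^2\le k^{0.97}\}. \tag{3.6}$$

*Step 2. The vector $X$ confines $B^{(1)}(Y)$ to a list.* Use the metric
$$\varrho(B,B')=\min_R\big(|B-B'-R|+\sqrt{\operatorname{rank}R}\big).$$
Put $H=k^{0.985}$ and $R_0=k^{0.496}$. We claim that w.h.p.
$$\mathbb P\big(\varrho(B^{(1)}(Y'),B^{(1)}(Y))\le2R_0\ \big|\ X,Y\big)\ge e^{-2H}. \tag{3.7}$$

Now take $\tau^2=k^{-0.02}$ and $\rho=\sqrt{1-\tau^2}$. Let $\mathcal T$ be the Ornstein–Uhlenbeck operator with correlation $\rho$ for the Gaussian law $Q(\cdot|y)$. Let $q$ be the measure of $E=\{x\in S_y:\mathcal T1_{S_y}(x)<e^{-\Lambda^2}\}$ under that law. Then
$$q^2\le\langle1_E,\mathcal T1_E\rangle\le qe^{-\Lambda^2}.$$
By (2.2), $\mathcal T1_{S_Y}(X)\ge e^{-\Lambda^2}$ w.h.p. Define
$$\Gamma_{x,y}=\{\zeta:\ \rho x+\tau\sqrt v\,\zeta\in S_y\}.$$
Apply (2.3) with the shift $(1-\rho)m/(\tau\sqrt v)$, whose squared norm is $\prec k^{0.98}$. We get $\gamma_1(\Gamma_{X,Y})\ge e^{-H}$ w.h.p.

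Fix $x,y,y'$, and let $M=B^{(1)}(y)-B^{(1)}(y')$ have singular values $s_i$. On $\Gamma_{x,y}\cap\Gamma_{x,y'}$ we have $|M\zeta+w|^2\le5k^{0.99}$ for a fixed vector $w$. Hence
$$\gamma_1(\Gamma_{x,y}\cap\Gamma_{x,y'})\le e^{5k^{0.99}}\prod_i(1+2s_i^2)^{-1/2}\le\exp\big(5k^{0.99}-\varrho(M,0)^2/4\big).$$
This is at most $e^{-3H}$ when $\varrho(M,0)>R_0$. By Bonferroni's inequality, an $R_0$-separated family of matrices $B^{(1)}(y)$ with $\gamma_1(\Gamma_{x,y})\ge e^{-H}$ has at most $3e^H$ members. All such matrices therefore lie in $3e^H$ balls of radius $R_0$. Discarding the balls of conditional probability below $e^{-2H}$ proves (3.7).

*Step 3. The slope has small operator norm.* We resample the slope by the exponential mechanism of [12]. Let $\nu$ be the law of $B^{(1)}(Y)$, and let $\lambda=k^{0.502}$. Given $Y$, draw $B^{(2)}$ from
$$K(dB|Y)\ \propto\ \exp\big(-\lambda\varrho(B,B^{(1)}(Y))\big)\,\nu(dB).$$
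By (3.7) and (2.3), w.h.p. the ball of radius $2R_0$ about $B^{(1)}(Y)$ has $\nu$-measure at least $\frac12e^{-2|U|^2-4k-4H}\ge e^{-k\Lambda}$. So $\varrho(B^{(2)},B^{(1)})\le2R_0+2k\Lambda/\lambda$ w.h.p. That is,
$$B^{(1)}=B^{(2)}+M+R,\qquad|M|^2\prec k^{0.996},\qquad\operatorname{rank}R\prec k^{0.996}.$$
On the event (3.7), the triangle inequality also gives
$$K(\cdot|Y)\le e^{2H+4\lambda R_0}\,\mathbb E\big(K(\cdot|Y')\,\big|\,X\big).$$
Thus, up to a factor $\exp(5k^{0.998})$ in probabilities, we may treat $Z$ as independent of $(X,B^{(2)})$.

Let $\Pi_1$ project onto the left singular vectors of $B^{(2)}$ with singular values above $k^{-1/8}$. Its rank is at most $\Lambda^2k^{5/4}$. Gaussian tail bounds now give
$$\langle\Pi_1U,Z\rangle\prec k^{0.999},\qquad|\Pi_1Y|\prec k^{5/8}.$$
By (3.4), applied to the line spanned by $\Pi_1Y$, we have $\langle U,\Pi_1Y\rangle\prec k^{7/8}$. Therefore
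$$|\Pi_1U|^2=\langle U,\Pi_1Y\rangle-\langle\Pi_1U,Z\rangle\prec k^{0.999}.$$

Let $\Pi$ project onto the span of $h(Y)$ and the ranges of $\Pi_1$ and $R$. By (3.4), $|(\Pi-\Pi_1)U|^2\prec k^{0.998}$. For $B=\Pi^\perp B^{(2)}$,
$$U-BX=\Pi U+\Pi^\perp(U-B^{(1)}W-h)+\Pi^\perp MW-Bm .$$
Each term on the right has squared norm $\prec k^{0.999}$. Fixing the auxiliary randomness, we obtain a function $B(Y)$ with
$$\|B\|\le k^{-1/8},\qquad|B|\le\Lambda\sqrt k,\qquad|U-B(Y)X|\le k^{1/2-4c_0}\ \text{ w.h.p.} \tag{3.8}$$

*Step 4. The slope is nearly a function of $X$.* The relative entropy of $(X,Y,Y')$ with respect to independent standard Gaussian vectors is at most $k$. Use (2.2), and (2.4) with $T=k\Lambda$. They give
$$|MX|^2-|M|^2\prec k^{7/8} \tag{3.9}$$
simultaneously for any $e^k$ matrices $M=M(Y,Y')$ with $\|M\|\le2k^{-1/8}$ and $|M|\le2\Lambda\sqrt k$. Apply this to $B(Y)-B(Y')$, use (3.8), and then fix the value of $Z'$. We obtain a function $B^0(X)$, whose values are values of $B$, such that
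$$|B^0(X)-B(Y)|\le3k^{1/2-4c_0}\quad\text{w.h.p.}$$

*Step 5. Few slopes suffice.* Put $R_1=k^{1/2-3c_0}$. We use a random hash of the kind in [3]. Let $\chi(B)$ consist of $\lceil\Lambda^3\rceil$ bits
$$\lfloor\langle G_i,B\rangle/R_1+\vartheta_i\rfloor\bmod2,$$
with independent standard Gaussian matrices $G_i$ and uniform $\vartheta_i\in[0,1]$. For matrices at distance $zR_1$, a given bit differs with probability at most $z$. If $z\ge1$, it differs with probability bounded below by an absolute constant.

We can therefore fix $\chi$ so that $J:=\chi(B^0(X))$ equals $\chi(B(Y))$ w.h.p. and, for an independent copy $\tilde X$ and some $c>0$,
$$\mathbb P\big(J=\tilde J,\ |B^0(X)-B^0(\tilde X)|>R_1\big)\le e^{-c\Lambda^3}. \tag{3.10}$$

Put $\ell_1=\log(dP_Y/d\gamma_{1+\beta})(Y)$, so that $\mathbb E|\ell_1|\le D+2=O(\Lambda)$. Apply Lemma 2.2 with $\mathcal D_j=\{y:\chi(B(y))=j\}$ and $c_j=1+\beta$. In place of $s$ take $s_0\to\infty$ so slowly that $J$ is reliable w.h.p., and let $\omega=s_0/12$. Then w.h.p. either $t_J<4\omega$ or $2\ell_1\ge s_0t_J$. Hence $t_J\le\Lambda$ w.h.p.

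There are at most $e^{\Lambda^2}$ values $j$ with $t_j\le\Lambda$. By (3.10), each has a representative $B_j$, a value of $B^0$, such that $|B^0(X)-B_J|\le R_1$ w.h.p. By (3.8) and (3.9), both $|U-B_JX|$ and $||B_J|-|U||$ are at most $4R_1$ w.h.p. Set $I=J$ when this holds, and $I=0$ otherwise. ∎

Let $n_-=\min(n,d)$ and $n_+=\max(n,d)$. For a projection $\Pi$ of rank $n_-$ in $\mathbb R^{n_+}$, put
$$q_\Pi(w)=\frac{|\Pi w|^2-(n_-/n_+)|w|^2}{\sqrt{2n_-(1-n_-/n_+)}}.$$
If $\Pi w=w$, then $q_\Pi(w)=A|w|^2/k$. For standard Gaussian $G$ and $|\lambda|=o(\sqrt n)$, diagonalization gives
$$\log\mathbb Ee^{\lambda q_\Pi(G)}=\lambda^2/2+O(|\lambda|^3/\sqrt n). \tag{3.11}$$

*Proof of the upper bounds in Theorem 3.1.* We may pass to subsequences. If $\Delta/\log\sigma\to\infty$, then (3.3) suffices. Otherwise we may assume the hypotheses of Theorem 3.2. Fix $0<\varepsilon<c_0$.

*Step 1. The slope can be identified very reliably.* Let $T=k^{1-2\varepsilon}$. By (3.2),
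$$2\ell=|U|^2+2\langle U,Z\rangle-|m|^2-2\langle W,m\rangle+e,\qquad e=\frac{1-v}v|W|^2-\frac\beta{1+\beta}|Y|^2 .$$
Except with $Q$-probability $e^{-T}$, the following bounds hold for every $i$, and for every $M$ of the form $B_i$ or $B_i-B_j$:
$$e=O(T),\qquad|M^TY|=|M|+O(\sqrt T),$$
$$\langle W,m\rangle=O(\sqrt T|m|),\qquad\langle W,B_i^TY\rangle=O(\sqrt T|B_i^TY|).$$
By (2.2) they fail with $P$-probability $O(\Lambda/T)$. The same is true of the bounds $|\ell|\le T$, $|\langle U,Z\rangle|\le\sqrt T|U|$ and $|\langle B_IX,Z\rangle|\le\sqrt T|B_IX|$.

When all of them hold and $I\ge1$, we get $|m|=|U|+O(\sqrt T)$ and
$$\langle m,B_I^TY\rangle=\langle B_IX,U+Z\rangle-\langle W,B_I^TY\rangle=|U|^2+O(\Lambda k^{1-\varepsilon}).$$
Consequently $|m-B_I^TY|\le R:=k^{1/2-\varepsilon/3}$.

Let $E_i$ be the set of $y$ such that $|m(y)-B_i^Ty|\le R$ and $|(B_j-B_l)^Ty|\ge|B_j-B_l|-R$ for all $j,l$. Then
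$$\mathbb P(I\ge1,\ Y\notin E_I)\le k^{-1+3\varepsilon},\qquad E_i\cap E_j=\emptyset\ \text{ if }|B_i-B_j|>3R. \tag{3.12}$$

We group the matrices by region growing [11]. First discard the indices of probability below $e^{-2\Lambda^2}$. About a remaining matrix, grow a ball in steps of $3R$ until the next shell would multiply its probability by less than $1+1/\Lambda$. This takes at most $3\Lambda^3$ steps. Make the ball a cluster, discard the shell, and repeat with the remaining matrices. The total probability discarded tends to zero.

Let $J$ be the cluster containing $I$, with $J=0$ if there is none, and write $\mathbb P(J=j)=e^{-t_j^2/2}$. Let $C_j$ be the center of cluster $j$, and $\mathcal D_j$ the union of its sets $E_i$. The $\mathcal D_j$ are disjoint, and $t_j\le2\Lambda$ for $j\ge1$. The preceding bounds and (2.4) give
$$|m-C_J^TY|,\quad|U-C_JX|,\quad|C_J|-|U|,\quad|m|-|U|\ \prec\ R. \tag{3.13}$$
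By (3.12), $J$ is w.h.p. reliable with parameter $s_1=\sqrt{2(1-4\varepsilon)\Lambda}$.

*Step 2. Reliability forces $\ell_1$ to be large.* Put $\xi=|U|^2/k$, $\omega=\sqrt A$ and
$$s'=s_1-6\omega=(\sqrt{1-4\varepsilon}+o(1))\,s.$$
Round $\min(|C_j|^2/k,A)$ down to a multiple $\xi_j$ of $1/A$, and let $c_j=1+\beta\xi_j$. Then $\xi_J=\xi+o_P(1)$ and $|Y|^2=nc_J+o_P(k)$, so
$$2\log\frac{d\gamma_{c_J}}{d\gamma_{1+\beta}}(Y)=\frac\kappa2(\xi-1)^2+o_P(\kappa).$$
Lemma 2.2, with $K\le A^2+1$, gives
$$2\ell_1\ge\frac\kappa2(\xi-1)^2+(2t_Js'+s'^2)\,1_{\{t_J\ge4\omega\}}-o_P(\Delta). \tag{3.14}$$

We also need uniform integrability of $\xi$. Let $p=\mathbb P(\xi>L)$ and $\bar\xi=\mathbb E(\xi\mid\xi>L)$. The relative entropy of $P_Y$ with respect to $\gamma_1$ is $\eta/2=O(\kappa)$. Conditioning on whether $\xi>L$ increases it by at most $\log2$ on average. Hence
$$pn\big(\beta\bar\xi-\log(1+\beta\bar\xi)\big)=O(\kappa),$$
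which gives $p\bar\xi=O(1/L)$ for $1\le L\le1/\beta$.

Along a subsequence, $\xi$ therefore converges in law to some $x$ with $\mathbb Ex=1$, and $2s/A\to\theta\in(0,\infty]$.

*Step 3. The case $d>n$.* Let $q_j=q_{\Pi_j}$, where the range of $\Pi_j$ contains that of $C_j^T$. By (3.11) and a union bound over $j$, w.h.p. $q_J(X)\le t_J+\omega$. By (3.13), $q_J(m)=\xi A+o_P(A)$. Since $J$ agrees w.h.p. with a function of $Y$, (3.4) shows that the cross term in $q_J(W+m)$ tends to zero. Thus
$$q_J(W)\le t_J-\xi A+o_P(A).$$

The variable $\ell-\ell_1$ is the log-density of $W$, given $Y$, with respect to $\gamma_v$. Apply (2.1) and (3.11) to $\exp(-\lambda q_j(W)-\lambda^2/2-1)$, where $j$ is determined by $Y\in\mathcal D_j$ and $\lambda=(\xi_jA-t_j)_+$. This gives
$$2(\ell-\ell_1)\ge(\xi A-t_J)_+^2-o_P(\Delta).$$
Add (3.14), and use $\kappa/2\ge\Delta$ and $(\xi A-t)_+^2+2ts'+s'^2\ge2\xi As'$. We obtain
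$$2\ell\ge\Delta(\xi-1)^2+\min(\xi^2\Delta,\ 2\xi As')-o_P(\Delta).$$
Since $\mathbb E\ell_-\le1$, Fatou's lemma applies. Letting $\varepsilon\to0$ afterwards,
$$\liminf\,2D/\Delta\ge\mathbb E\varphi(x),\qquad\varphi(x)=(x-1)^2+\min(x^2,\theta x). \tag{3.15}$$

In $\mathcal N_b$ we have $x\le1$, so $x=1$ and $\mathbb E\varphi(x)=\min(1,\theta)$. In $\mathcal N$ we use the inequalities
$$\varphi(x)\ge2x-1\quad(\theta\ge4-2\sqrt2),\qquad\varphi(x)\ge\theta x\quad(\theta\le2\sqrt2-2).$$
They give $\mathbb E\varphi(x)\ge\min(1,\theta)$ in these two ranges. As $\theta^2=\lim16\log\sigma/\Delta$, the upper bounds in (i) follow from (3.3).

*Step 4. The case $d<n$.* Now let the range of $\Pi_j$ contain that of $C_j$. By (3.13) and the independence of $Z$ from $(U,J)$, we have $q_J(Y)=\xi A+o_P(A)$. Apply (2.1) and (3.11) to $P_{Y|J=j}$ and $\gamma_{c_j}$, with $\lambda=\xi_jA$. Since $P_Y\ge e^{-t_j^2/2}P_{Y|J=j}$, this gives
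$$2\ell_1\ge\xi^2\Delta-t_J^2-o_P(\Delta).$$
Use this bound if $t_J<\max(4\omega,\xi A-s')$, and (3.14) otherwise. By (2.1), $\ell-\ell_1\ge-O_P(1)$. Hence
$$2\ell\ge\xi^2\Delta-(\xi A-s')_+^2-o_P(\Delta).$$
The function $x^2-(x-\theta/2)_+^2$ is convex. Fatou's lemma and Jensen's inequality give $\liminf2D/\Delta\ge1-(1-\theta/2)_+^2$, which is the upper bound in (ii). ∎

## 4. CONSTRUCTION OF THE INFORMATION

We now prove the lower bounds on $g_b$. All the maps below satisfy $|U|^2=k$. By the Schur–Horn theorem (Lemma 2.2 of [16]), an orthogonal transformation makes every diagonal entry of $\mathbb EUU^T$ equal to $\beta$. This does not change the error, and it puts $\sigma U$ in $\mathcal N_b$.

Call $2\langle X,\phi\rangle-|\phi|^2$ the *payoff* of an approximation $\phi$. Its mean is $d$ minus the mean squared error. We use random matrices and vectors; some realization does at least as well as their average.

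*Normalized linear information.* Embed the first $n_-$ coordinates of $X$ in $\mathbb R^n$ and rescale them to length $\sqrt k$. A standard Gaussian $G\in\mathbb R^{n_-}$ has $(\mathbb E|G|)^2\ge n_--1$. So linear reconstruction has mean payoff at least $k(n_--1)/(k+n_-)$, and $g_b\ge-o(1)$.

It remains to treat $A\ge2s$. Fix $0<\varepsilon\le1/4$, and put
$$t=(1-\varepsilon)(A-s),\qquad M=\lceil e^{t^2/2}\rceil .$$
Note that $t\to\infty$ and $t=O(\beta\sqrt n)$.

*The case $d>n$.* Let $n'=n-\lceil k\rceil$ and $k'=k-\Delta$. For $j\le M$, choose independent uniform isometries $V_j:\mathbb R^{n'}\to\mathbb R^d$ and unit vectors $e_j\in\mathbb R^{\lceil k\rceil}$. Let $J$ maximize $|V_j^TX|$, let $R$ be the maximum, and set
$$U=\big(\sqrt{k'}\,V_J^TX/R,\ Ae_J\big).$$
Split $Y=(Y_1,Y_2)$ accordingly. Estimate $J$ by maximizing $S_j=\langle e_j,Y_2\rangle$. For the estimated index $j$, use $\phi=aV_jY_1$ with $a=\sqrt{k'}\,\mathbb ER/(k'+n')$.

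The ratios $|V_j^TX|^2/|X|^2$ are independent $\mathrm{Beta}(n'/2,(d-n')/2)$ variables, independent of $X$. By the formula for the density, an upper deviation of $z$ standard deviations has probability $e^{-(1+o(1))z^2/2}$ when $1\ll z\ll\sqrt n$. Hence
$$\mathbb ER=\sqrt{n'}+(1+o(1))\,t\sqrt{(1-n/d)/2}.$$
With the correct index, the mean payoff is
$$\frac{k'(\mathbb ER)^2}{k'+n'}=d-r_{\rm lin}^2+2At-\Delta+o(\Delta). \tag{4.1}$$

*The case $d<n$.* Choose independent uniform isometries $V_j:\mathbb R^d\to\mathbb R^n$ and unit vectors $e_j\in\mathbb R^d$. Let $J$ maximize $\langle X,e_j\rangle$, so that $\mathbb E\langle X,e_J\rangle=(1+o(1))t$. Set
$$U=\sqrt k\,V_JX/|X| .$$
Estimate $J$ by maximizing $S_j=q_{V_jV_j^T}(Y)$. For the estimated index $j$, use $\phi=te_j+aV_j^TY$ with $a=\sqrt k\,\mathbb E|X|/(k+d)$. With the correct index, the cross term in $\mathbb E|\phi|^2$ is $O(\beta t^2)$, and the mean payoff is
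$$d-r_{\rm lin}^2+t^2+o(\Delta). \tag{4.2}$$

*Errors in the index.* In both cases $S_J-A$ is either standard Gaussian, or $q_\Pi(Z)$ plus a centered Gaussian term of variance $o(1)$. So for $\lambda=(1-\varepsilon)s\le t$,
$$\mathbb Ee^{-\lambda(S_J-A)}\le e^{(1+o(1))\lambda^2/2}.$$
Except with probability $o(\beta^2)$, the vector from which the $S_j$ are computed has squared length at most $1+o(1)$ times its dimension. Conditionally on $J$, $S_J$ and such a vector, each $j\ne J$ satisfies $\mathbb Ee^{tS_j}\le e^{(1+o(1))t^2/2}$. This follows by comparing the uniform measure on the sphere with the Gaussian measure through Jensen's inequality, and from (3.11).

Up to $o(\beta^2)$, the probability of a wrong index is therefore at most
$$\mathbb E\min\big(1,e^{-t(S_J-t-o(t))}\big)\le\mathbb Ee^{-\lambda(S_J-t-o(t))}\le\beta^{\,1+2\varepsilon-3\varepsilon^2-o(1)}.$$
Here we used $A-t-o(t)\ge(1+\varepsilon-o(1))s$ and $e^{-s^2/2}=\beta$. This is the usual estimate for orthogonal signals [4].

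With either the true or the estimated index, the payoff has $L^p$-norm $O(k)$ for each fixed $p$. Indeed, $a=O(\sqrt\beta)$, $t\sqrt n=O(k)$, and a maximum of $M$ standard Gaussian variables has $L^p$-norm $O(t)$. By Hölder's inequality with large $p$, wrong indices change the mean payoff by $o(k\beta)=o(\Delta)$.

Letting $\varepsilon\to0$ in (4.1) and (4.2) gives the gains $\Delta-2As$ and $(A-s)^2$, up to $o(\Delta)$. This completes the proof of Theorem 3.1. ∎

The function $\varphi$ in (3.15) has a positive minimum whenever $\theta>0$. Together with Theorem 3.1, this gives

**COROLLARY 4.1.** *Assume* (3.1). *Then $g/\Delta\to0$ if $\Delta\le4\log\sigma$, and $\liminf g/\Delta>0$ if $\Delta\ge17\log\sigma$. Moreover, $g/\Delta\to1$ if and only if $n/(\sigma^4\log\sigma)\to\infty$.*

We have not determined the exact gain inside the two windows of Theorem 3.1. We have also treated only the isotropic measure, equal noise variances and nonadaptive functionals.
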